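\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\BC}{\mathcal V_{\rm BC}}
\newcommand{\BSSC}{\mathcal V_{\rm BSSC}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\T}{^{\sf T}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
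\newcommand{\bo}{\mathbf 0}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}

\title{\textbf{Error Floors of Binary Subspace Chirps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Binary Subspace Chirps (BSSCs) in $N=2^m$ dimensions enlarge the codebook of Binary Chirps (BCs) by a factor of about $2.384$ at no cost in minimum distance. We ask how many of them can be used at no cost in multi-user reliability, and show that asymptotically the answer is one half. To do so we determine the error floor, that is, the error probability of the optimal decoder on the noiseless fading multiple access channel. For any codebook containing a fixed fraction of the BSSCs, the floor with $L$ users is asymptotic to $\binom L2$ times the floor with two users, for all $L\le N-C\log^2N$. For BCs and BSSCs, decoding breaks down at $N+\log_2^2N$ users. It follows that the floor of BSSCs exceeds that of BCs by a factor of order $N$, and the same is true of every subcodebook whose density exceeds $1/2$ by a fixed amount. On the other hand, symmetric differences of Clifford images of the BC codebook reach density $1/2$, and give codebooks that are both larger and more reliable than BCs. We also obtain an analogue for stabilizer states of Odlyzko's theorem on the span of random sign vectors.
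\end{abstract}

\section{Introduction}

In unsourced random access, a few devices out of a very large population transmit at the same time from a common codebook, and the receiver must list the transmitted codewords~\cite{Pol17}. When the channel coefficients are unknown, the codewords are lines in $\C^N$. The Binary Chirps (BCs)~\cite{HCS08} are a popular choice, since they are numerous, have a small alphabet, and admit fast reconstruction~\cite{CT20}.

Pllaha, Tirkkonen and Calderbank~\cite{PTC21} studied the larger codebook of Binary Subspace Chirps (BSSCs), in which a chirp may be switched off outside an affine subspace. They identified the BSSCs with the stabilizer states, and showed that there are asymptotically $2.384$ times as many BSSCs as BCs, with the same minimum distance. In their simulations of a greedy decoder, including noiseless ones with two and three users, BSSCs even made slightly fewer errors than BCs; see also~\cite{PTC20}. This suggests that the additional codewords come for free.

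With several users, however, the receiver sees a linear combination of codewords, and linear dependencies matter as well as distances. If the span of the transmitted codewords contains a further codeword, then the signal has more than one explanation, and increasing the transmit power does not help. Thus every codebook $\cC$ has an \emph{error floor} $\Pe(\cC,L)$, the least error probability with $L$ users and no noise. We ask the following: \emph{how many BSSCs can be used without raising the floor above that of the BCs?}

Answering this requires control of the span of many random chirps. Known uniqueness guarantees for random supports in structured dictionaries~\cite{CHJ10,Tropp10} assume small coherence, reach at most on the order of $N/\log|\cC|$ users, and give only upper bounds on the failure probability. The Marchenko--Pastur law for matrices drawn from codes~\cite{XX14} allows a linear number of users, but does not detect a single dependency. The closest precedent concerns the codebook $\{\pm1\}^N$. Odlyzko~\cite{Odl88} found the asymptotic probability that $L\le N-O(N/\log N)$ random sign vectors span a further one, and Kahn, Koml\'os and Szemer\'edi~\cite{KKS95} extended the range to $N-O(1)$. Their arguments rest on independence of the coordinates. The $N$ coordinates of a chirp are determined by about $\frac12\log_2^2N$ bits, so a different approach is needed.

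Our main tool, Theorem~\ref{T-pairs}, says that almost up to full load the errors are caused by pairs of users. If $\cC$ contains a fraction $\delta$ of all BSSCs, then
\begin{equation}
 \Pe(\cC,L)=(1+o(1))\binom L2\Pe(\cC,2)\qquad\text{for }2\le L\le N-C_0\,\delta^{-2}\log_2^2N,
\end{equation}
with an absolute constant $C_0$. The two-user floor is governed by linearly dependent triples of stabilizer states, which were studied by Garc\'ia, Markov and Cross~\cite{GMC14} and classified by Hu and Khesin~\cite{HK22}. We obtain
\begin{equation}
 \Pe(\BC,L)\sim 3\varepsilon_4\binom L2\frac{N}{|\BC|},\qquad
 \Pe(\BSSC,L)\sim\frac{16}{3}\varepsilon_3\binom L2\frac{N^2}{|\BSSC|},
\end{equation}
where $\varepsilon_3,\varepsilon_4\in(0,1)$ are constants. Under optimal decoding, therefore, the comparison seen in the simulations is reversed, by a factor of order $N$.

The loss comes from triples of BSSCs that sum to zero, and these can be removed by a parity condition. For example, the BCs whose symmetric matrix is singular, together with their Walsh--Hadamard transforms, form a codebook with $1.161$ times the size and $0.861$ times the floor of the BC codebook. The same idea retains half of all BSSCs (Theorem~\ref{T-even}), and no choice of codewords retains more than a fraction $1/2+O(1/N)$ (Theorem~\ref{T-half}). The gain in cardinality that comes for free is thus $2.384/2=1.192$.

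Section~\ref{S-prel} recalls the codebooks and fixes the channel model. Section~\ref{S-planes} treats two users. Section~\ref{S-circ} is the core of the paper, and shows that minimal dependencies among four or more random codewords are negligible. In Section~\ref{S-floor} we deduce the error floors, and in Section~\ref{S-exp} we turn to codebook design. Open problems are collected in Section~\ref{S-concl}.

\subsection{Conventions}
We put $N=2^m$ and index the coordinates of $\C^N$ by $\F_2^m$, with standard basis $\{\be_\ba\}$. Codewords are unit vectors, and proportional codewords are identified. A \emph{plane} is a two-dimensional subspace of $\C^N$. We write $\dagger$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean and operator norms. Asymptotic statements refer to $m\to\infty$, and are uniform in the codebook and in the number of users.

\section{Preliminaries}\label{S-prel}

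\subsection{Binary Subspace Chirps}
A BC is specified by a binary symmetric $m\times m$ matrix $\bS$ and a vector $\bb\in\F_2^m$ through
\begin{equation}\label{e-bc}
 \bw(\bx)=N^{-1/2}\,i^{\,\bx\T\bS\bx+2\bb\T\bx},
\end{equation}
with the exponent computed modulo $4$. After scaling by $\sqrt N$, the BCs form a group under coordinate-wise multiplication. A BSSC of rank $r$ is supported on an $r$-dimensional affine subspace of $\F_2^m$, on which it is a BC in $r$ variables. In particular, the BCs are the BSSCs of full support. We use the following facts, all found in~\cite{PTC21}.
\begin{enumerate}
\item[(F1)] The BSSCs form a single orbit of the Clifford group. This group of unitaries is finite modulo scalars, and contains the Walsh--Hadamard matrix $\bH_N$ and the coordinate permutations induced by $\mathrm{GL}(m;2)$.
\item[(F2)] Distinct BSSCs satisfy $|\bw^\dagger\bw'|\le1/\sqrt2$.
\item[(F3)] There are $2^m\binom mr_2 2^{r(r+1)/2}$ BSSCs of rank $r$. Altogether,
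\[
 M:=|\BSSC|=2^m\prod_{r=1}^m(2^r+1),\qquad |\BC|=2^{m(m+3)/2}.
\]
\item[(F4)] If $\bw$ is as in~\eqref{e-bc}, then $\bH_N\bw$ has $2^{\operatorname{rank}\bS}$ nonzero entries.
\end{enumerate}
A \emph{subcodebook} is a nonempty set $\cC\subseteq\BSSC$, and its \emph{density} is $\delta=|\cC|/M$. The density of $\BC$ decreases to
\[
 \beta:=\prod_{r\ge1}(1+2^{-r})^{-1}=0.4194\ldots
\]
We will often use that $M=2^{m^2/2+O(m)}$, so that every fixed power of $N$ is $M^{o(1)}$.

\subsection{The Multi-user Model}
As in~\cite{PTC21}, the receiver knows $L$ and observes
\begin{equation}\label{e-model}
 \bs=\sum_{\ell=1}^Lh_\ell\bw_\ell,
\end{equation}
where the $\bw_\ell$ are uniform in $\cC$, the $h_\ell$ are $\mathcal{CN}(0,1)$, and all are independent. A decoder maps $\bs$ to a subset of $\cC$. It succeeds if the $\bw_\ell$ are distinct and its output is $\{\bw_1,\dots,\bw_L\}$. Thus collisions count as errors, following~\cite{Pol17}. The \emph{error floor} $\Pe(\cC,L)$ is the least failure probability of a decoder. It is also a lower bound in the presence of additive noise, because the receiver could add the noise itself.

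\begin{rem}\label{R-span}
Almost surely, $\bs$ determines $U=\operatorname{span}\{\bw_1,\dots,\bw_L\}$. Indeed, given the codewords, $\bs$ has a density on $U$. Only finitely many subspaces are spanned by codewords, so almost surely each of them that contains $\bs$ contains $U$. This observation is standard; see, e.g.,~\cite{Tropp10}. Consequently a decoder can be optimized separately for each value of $U$.
\end{rem}

\subsection{Moments of a Random Chirp}
We need two estimates for a single random codeword. They come from the known relation between moments of stabilizer states and self-dual codes~\cite{GNW21}. We include the short proof.

\begin{lem}\label{L-mom}
Let $\bw$ be uniform in $\BC$ or in $\BSSC$.
\begin{enumerate}
\item[(a)] For each integer $t\ge1$ there is a constant $\kappa_t$ such that $\E|\bu^\dagger\bw|^{2t}\le\kappa_tN^{-t}$ for every unit vector $\bu$.
\item[(b)] If $U\subseteq\C^N$ is a subspace of codimension $j\ge1$, then $\Pr[\bw\in U]\le1/(j+1)$.
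\end{enumerate}
If $\bw$ is uniform in a subcodebook of density $\delta$, both bounds hold with an additional factor $1/\delta$.
\end{lem}
\begin{proof}
The last assertion is immediate from the case of $\BSSC$. A uniform Clifford matrix applied to a uniform BC gives a uniform BSSC, so it suffices to treat $\BC$. The exponent in~\eqref{e-bc} is
\[
 q(\bx)=\sum_jc_jx_j+2\sum_{j<l}S_{jl}x_jx_l,
\]
with independent uniform $c_j\in\Z_4$ and $S_{jl}\in\F_2$. Hence
\begin{equation}\label{e-char}
 \E\,i^{\,q(\bx_1)+\dots+q(\bx_t)-q(\bx_{t+1})-\dots-q(\bx_{2t})}
\end{equation}
vanishes unless the rows of the matrix $[\bx_1\cdots\bx_{2t}]$ have even weight and are pairwise orthogonal. Such rows lie in a self-dual code $D\subset\F_2^{2t}$.

Fix $D$ and an information set of $D$. By self-duality its complement is also an information set. The tuples with all rows in $D$ are therefore parametrized bijectively by either of two complementary halves. By the Cauchy--Schwarz inequality, the sum of $\prod_{l=1}^{2t}|\bu(\bx_l)|$ over these tuples is at most $1$. This gives (a), with $\kappa_t$ the number of self-dual codes of length $2t$.

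For $t=2$ the condition on the rows says that the four points are equal in pairs. If $\bx_1=\bx_2\ne\bx_3=\bx_4$, then~\eqref{e-char} vanishes on averaging over the $c_j$. So only $\{\bx_1,\bx_2\}=\{\bx_3,\bx_4\}$ contributes. For the orthogonal projection $\bP$ onto $U^\perp$ and $X=N\bw^\dagger\bP\bw$, we get $\E X=j$ and
\[
 \E X^2=j^2+\sum_{\bx\ne\by}|\bP(\bx,\by)|^2\le j^2+j.
\]
Thus $\Pr[X\ne0]\ge(\E X)^2/\E X^2\ge j/(j+1)$.
\end{proof}

\section{Planes Spanned by BSSCs}\label{S-planes}

\subsection{Triples of BSSCs}
Dependent triples of stabilizer states were classified in~\cite{HK22}. We need the classification together with a count, and derive both from the on-off patterns.

\begin{lem}\label{L-planes}
A plane that contains at least three BSSCs is of one of the following types.
\begin{enumerate}
\item[(a)] An \emph{octahedral} plane is a Clifford image of $\operatorname{span}\{\be_\bo,\be_\ba\}$ with $\ba\ne\bo$. It contains exactly six BSSCs, which form three orthogonal pairs. Each BSSC lies in $N-1$ such planes.
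\item[(b)] A \emph{triangular} plane contains exactly three BSSCs, and their phases can be chosen so that $\bw_1+\bw_2+\bw_3=\bo$. Two BSSCs span a triangular plane iff $|\bw^\dagger\bw'|=1/2$. For each $\bw$, the number of such $\bw'$ is
\[
 D_N:=\tfrac{16}{3}(N-1)(N-2).
\]
\end{enumerate}
\end{lem}
\begin{proof}
By (F1) it suffices to consider a plane containing $\be_\bo$ and two further BSSCs $\bw_2,\bw_3$. Away from the coordinate $\bo$ these two vectors are nonzero and proportional. Since they are distinct codewords, at least one of their supports contains $\bo$.

If exactly one does, the supports have sizes that are powers of two and differ by one. The sizes are then $1$ and $2$, and the plane is $\operatorname{span}\{\be_\bo,\be_\ba\}$ for some $\ba\neq\bo$. The BSSCs in this plane are $\be_\bo$, $\be_\ba$ and the four vectors $(\be_\bo+i^k\be_\ba)/\sqrt2$.

If both do, the supports are the same linear subspace, of dimension $r\ge1$. After a change of phase the two vectors agree away from $\bo$, so $|\bw_2^\dagger\bw_3|\ge1-2^{1-r}$. By (F2), $r\le2$. The case $r=1$ gives the plane just described. The BSSCs supported on a two-dimensional subspace are the $32$ vectors
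\begin{equation}\label{e-rank2}
 \tfrac12\,(1,\ i^k,\ i^l,\ \pm i^{k+l}).
\end{equation}
For any multiple of such a vector, the last three entries determine the first up to sign, and both signs give a BSSC. Hence $\bw_3=\bw_2-2\bw_2(\bo)\be_\bo$, where $|2\bw_2(\bo)|=1$, and the plane contains no fourth BSSC.

Conversely, the BSSCs with $|\be_\bo^\dagger\bw|=1/2$ are exactly those of the form~\eqref{e-rank2} on some two-dimensional subspace. Their number is $32\binom m2_2=D_N$.
\end{proof}

\begin{exa}\label{Ex}
For $m=2$, the $60$ BSSCs determine $30$ octahedral and $320$ triangular planes. One of the latter comes from
\[
 \tfrac12(1,1,1,1)-\tfrac12(-1,1,1,1)=(1,0,0,0).
\]
The two BCs on the left are the only BCs in their span, so they can be recovered from a generic superposition. Once on-off patterns are allowed, the same signal has three explanations.
\end{exa}

Triples that are independent stay uniformly far from being dependent.

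\begin{lem}\label{L-gap}
There is an absolute constant $\lambda_0>0$ such that the Gram matrix of at most three linearly independent BSSCs has least eigenvalue at least $\lambda_0$.
\end{lem}
\begin{proof}
For fewer than three vectors use (F2). If one of three vectors has inner products of modulus at most $1/8$ with both others, the least eigenvalue is at least $1-1/\sqrt2-\sqrt2/8>0.1$. Otherwise some vector has inner products of modulus greater than $1/8$ with both others, and we may assume it is $\be_\bo$. The other two are then supported on linear subspaces of dimension at most $5$. After a linear change of variables, the triple is a triple of BSSCs in at most ten variables. There are only finitely many of these.
\end{proof}

\subsection{Two Users}
Call a plane $\Pi$ \emph{ambiguous} for $\cC$ if it contains at least three codewords of $\cC$. Let $\varepsilon(\Pi)$ be the least error probability in recovering a uniformly chosen pair of distinct codewords of $\cC$ in $\Pi$ from $h_1\bw_1+h_2\bw_2$. The hypotheses are nondegenerate Gaussian laws on the same plane, so $0<\varepsilon(\Pi)<1$. For $\bw,\bw'\in\cC$ put
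\[
 f(\bw,\bw')=\begin{cases}1,&\bw=\bw',\\ \varepsilon(\Pi),&\bw,\bw'\text{ span an ambiguous plane }\Pi,\\ 0,&\text{otherwise.}\end{cases}
\]
By Remark~\ref{R-span},
\begin{equation}\label{e-two}
 \Pe(\cC,2)=\E f(\bw_1,\bw_2)\ge1/|\cC|.
\end{equation}
We write $\varepsilon_3$, $\varepsilon_4$ and $\varepsilon_6$ for the value of $\varepsilon(\Pi)$ when the codewords in $\Pi$ are, respectively, all three BSSCs of a triangular plane, two of the orthogonal pairs of an octahedral plane, and all six BSSCs of an octahedral plane. Each of these configurations is unique up to a unitary map, so the three constants do not depend on $m$. Lemma~\ref{L-planes} gives
\begin{equation}\label{e-twoBSSC}
 \Pe(\BSSC,2)=\frac{1+5\varepsilon_6(N-1)+\varepsilon_3D_N}{M}.
\end{equation}

\begin{rem}
The constant $\varepsilon_3$ has a closed form. If $\bw_1+\bw_2+\bw_3=\bo$, then
\[
 h_1\bw_1+h_2\bw_2=(h_1-h_2)\bw_1-h_2\bw_3=(h_2-h_1)\bw_2-h_1\bw_3.
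\]
The three pairs have equal Gram determinants, so the optimal decoder selects the expansion of least energy. It errs iff $|h_1-h_2|<\max(|h_1|,|h_2|)$. Equivalently $\rho<2\cos\phi$, where $\rho\in[0,1]$ is the ratio of the two moduli and $\phi$ is the angle between $h_1$ and $h_2$. These are independent, $\phi$ is uniform on $[0,\pi]$, and $\Pr[\rho<x]=2x^2/(1+x^2)$. Hence
\[
 \varepsilon_3=\frac13+\frac1\pi\int_{\pi/3}^{\pi/2}\frac{8\cos^2\phi}{1+4\cos^2\phi}\,d\phi
 =\frac23-\frac{2}{\pi\sqrt5}\arctan\sqrt{\frac53}\approx0.407.
\]
\end{rem}

\section{Circuits of Random BSSCs}\label{S-circ}

A \emph{circuit} is a linearly dependent family of vectors whose proper subfamilies are all independent. Circuits of size two are collisions, and circuits of size three were described above. Here we bound the probability of all larger circuits. The bound has to survive a union over the whole codebook and still be negligible next to~\eqref{e-two}, so it must be well below $M^{-2}$.

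Throughout this section $\cC$ has density $\delta\ge N^{-1/2}$, and $\bw_1,\bw_2,\ldots$ are independent and uniform in $\cC$.

\subsection{Small Circuits}
A few of the codewords may be close to each other with a probability that we cannot neglect. We group these into clusters, use Lemma~\ref{L-gap} within each cluster, and show that different clusters interact weakly. Step 2 below adapts the support-reduction argument used for random matrices with heavy-tailed columns in~\cite{GLPT17}.

\begin{lem}\label{L-small}
There is an absolute constant $c>0$ such that, for $n\le N$, the family $\bw_1,\dots,\bw_n$ contains a circuit of size between $4$ and $c\delta N$ with probability at most $M^{-3+o(1)}$.
\end{lem}
\begin{proof}
We take $c\le1/32$ small enough for the requirements below. Let $\alpha\in[c\delta,2c\delta)$ and $k_0\in[m^3,2m^3)$ be integer powers of two. For large $m$ we have $k_0<\alpha N$. Let $\bK$ be the Gram matrix of $\bw_1,\dots,\bw_n$, write $\bK_{I,J}$ for its submatrices, and put
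\[
 \Gamma=\max_{|I|\le\alpha N}\|\bK_{I,I}\|^{1/2}.
\]

\emph{Step 1: clusters.} Join two indices $j\ne l$ if $|\bw_j^\dagger\bw_l|>m^{-4}$, and call the connected components \emph{clusters}. A BSSC with $|\be_\bo^\dagger\bw|>m^{-4}$ has rank less than $8\log_2m$. By (F1) and (F3), each BSSC is thus this close to only $2^{O(m\log m)}=M^{o(1)}$ BSSCs. Removing leaves one at a time, we see that a given forest with three edges is present with probability at most $(M^{o(1)}/|\cC|)^3$. There are at most $n^6$ such forests.

Outside an event of probability $M^{-3+o(1)}$, therefore, a spanning forest has at most two edges. In that case every cluster has at most three elements, and at least a quarter of all subsets of $\{1,\dots,n\}$ are unions of clusters.

\emph{Step 2: a fixed cut.} Fix $T\subseteq\{1,\dots,n\}$. Let $Q_T(a,b)$ be the maximum of $\|\bK_{I,J}\|$ over $I\subseteq T$ and $J\subseteq T^c$ with $|I|\le a$ and $|J|\le b$. We claim that
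\begin{equation}\label{e-cut}
 Q_T(\alpha N,\alpha N)\le2Q_T(k_0,k_0)+26\,\alpha^{1/4}\Gamma
\end{equation}
with probability at least $1-2me^{-m^3}$.

Let $k$ be a power of two with $k_0<k\le\alpha N$, and put $\eta=k/N$. For each nonempty $J\subseteq T^c$ with $|J|\le k$, choose an $\eta$-net of the unit sphere of $\C^J$ with at most $(3/\eta)^{2k}$ points. The total number of net points is at most
\[
 (e/\eta)^k(3/\eta)^{2k}\le(25\eta^{-3})^k.
\]
For a net point $\by$ put $\bu=\sum_{j\in J}y_j\bw_j$, so that $\|\bu\|\le\Gamma$. Call $l\in T$ \emph{heavy} for $\by$ if
\[
 |\bw_l^\dagger\bu|>\eta^{-1/4}N^{-1/2}\|\bu\|.
\]
Condition on the codewords indexed by $T^c$. The indices in $T$ are then heavy independently, each with probability at most $\kappa_{16}\eta^8/\delta$ by Lemma~\ref{L-mom}(a). The probability that some net point has at least $k/2$ heavy indices is at most
\[
 (25\eta^{-3})^k\binom N{k/2}\Big(\frac{\kappa_{16}\eta^8}{\delta}\Big)^{k/2}
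 \le\Big(\frac{1250\,e\,\kappa_{16}\,\eta}{\delta}\Big)^{k/2}\le e^{-k},
\]
since $\eta/\delta<2c$ and $c$ is small.

Suppose that this does not happen. Let $|I|\le k$ and $|J|\le b\le k$, and let $\by$ be in the net for $J$. Separating heavy rows from the others gives
\[
 \|\bK_{I,J}\by\|\le Q_T(k/2,b)+\sqrt k\,\eta^{-1/4}N^{-1/2}\Gamma=Q_T(k/2,b)+\eta^{1/4}\Gamma.
\]
Passing from the net to the sphere, we obtain
\[
 (1-\eta)Q_T(k,b)\le Q_T(k/2,b)+\eta^{1/4}\Gamma\qquad(b\le k).
\]
The same argument applies with $T$ and $T^c$ interchanged. Thus, with probability at least $1-2e^{-k}$,
\[
 (1-\eta)^2Q_T(k,k)\le Q_T(k/2,k/2)+2\eta^{1/4}\Gamma.
\]
There are at most $m$ values of $k$. Over these values, $\prod(1-\eta)^2\ge1-4\alpha\ge1/2$ and $\sum2\eta^{1/4}\le13\alpha^{1/4}$. Iterating proves~\eqref{e-cut}.

\emph{Step 3: averaging over cuts.} By Markov's inequality, outside an event of probability $2mN^2e^{-m^3}\le M^{-3}$, the bound~\eqref{e-cut} fails for at most a fraction $N^{-2}$ of all sets $T$. Fix an outcome for which this and the conclusion of Step 1 hold.

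Write $\bK=\bK'+\bK''$, where $\bK'$ retains the entries whose two indices lie in the same cluster. Choose $T$ uniformly among the unions of clusters. Two indices in different clusters are separated by $T$ with probability $1/2$. Hence $\bK''$ is twice the average of the matrix that retains only the entries of $\bK$ between $T$ and $T^c$, and
\[
 \Delta:=\max_{|I|\le\alpha N}\|\bK''_{I,I}\|\le2\,\E_T\,Q_T(\alpha N,\alpha N).
\]
For every such $T$ we have $Q_T(k_0,k_0)\le k_0m^{-4}\le2/m$. At most a fraction $4N^{-2}$ of them violate~\eqref{e-cut}, and for those we use $Q_T\le N$. Therefore
\[
 \Delta\le8/m+8/N+52\,\alpha^{1/4}\Gamma.
\]
Since $\|\bK'\|\le3$, we also have $\Gamma\le\sqrt{3+\Delta}\le2+\Delta$. For small $c$ and large $m$ these inequalities force $\Delta<\lambda_0$.

Now suppose that $I$ indexes a circuit with $4\le|I|\le\alpha N$. It meets each cluster in at most three indices, hence in a linearly independent family. By Lemma~\ref{L-gap}, the least eigenvalue of $\bK'_{I,I}$ is at least $\lambda_0$. Thus $\bK_{I,I}$ is positive definite, a contradiction.
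\end{proof}

\subsection{Large Circuits}
Beyond a small multiple of $N$ we replace norm estimates by a counting argument. A family whose rank is one less than its size contains exactly one circuit. Applied to a family slightly larger than the one we care about, this leaves very little probability for each possible circuit.

\begin{lem}\label{L-large}
Let $p_k$ be the probability that $\bw_1,\dots,\bw_k$ form a circuit, and put $N'=N-\lceil2/\delta\rceil$. Then
\[
 \binom{N'}kp_k\le N^{2/\delta}\qquad(2\le k\le N').
\]
\end{lem}
\begin{proof}
For a $k$-subset $I$ of $\{1,\dots,N'\}$, let $\mathcal E_I$ be the event that $I$ indexes a circuit and $\bw_1,\dots,\bw_{N'}$ have rank $N'-1$. On this event there is a unique linear relation up to scaling, and $I$ is its support. Hence the events $\mathcal E_I$ are disjoint.

Condition on the codewords indexed by $I$, assume that they form a circuit, and reveal the others one at a time. The event $\mathcal E_I$ occurs if each of them raises the rank. As long as this happens, the codimensions $j$ of the successive spans are distinct integers in $[2/\delta,N-1]$. By Lemma~\ref{L-mom}(b), the step at codimension $j$ raises the rank with probability at least
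\[
 1-\frac1{\delta(j+1)}\ge\exp\Big(-\frac2{\delta(j+1)}\Big).
\]
Since $\sum_{j=1}^{N-1}1/(j+1)\le\ln N$, we get $\Pr[\mathcal E_I]\ge p_kN^{-2/\delta}$. Summing over $I$ completes the proof.
\end{proof}

\begin{prop}\label{P-circ}
There is an absolute constant $C_0\ge4$ such that, for $n\le N+1-C_0(m/\delta)^2$, the family $\bw_1,\dots,\bw_n$ contains a circuit of size at least four with probability at most $M^{-3+o(1)}$.
\end{prop}
\begin{proof}
Take $c$ from Lemma~\ref{L-small} and put $C_0=4+6/c$. Then $N'-n\ge(6/c)(m/\delta)^2$. For $c\delta N<k\le n$, Lemma~\ref{L-large} bounds the expected number of circuits of size $k$ by
\[
 \binom nkp_k\le N^{2/\delta}\Big(\frac n{N'}\Big)^k
 \le N^{2/\delta}e^{-c\delta(N'-n)}\le e^{(2m-6m^2)/\delta}.
\]
The sum over $k$ is at most $M^{-3}$ for large $m$. Lemma~\ref{L-small} covers the remaining sizes.
\end{proof}

\section{Multi-BSSC Error Floors}\label{S-floor}

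We can now reduce the multi-user problem to the two-user problem.

\begin{theo}\label{T-pairs}
Let $\cC$ be any subcodebook, of density $\delta$, and let $2\le L\le N-C_0(m/\delta)^2$. Then
\[
 \Big|\Pe(\cC,L)-\binom L2\Pe(\cC,2)\Big|\le M^{-2+o(1)}.
\]
In particular, $\Pe(\cC,L)=(1+o(1))\binom L2\Pe(\cC,2)$.
\end{theo}
\begin{proof}
The assumption on $L$ implies $\delta\ge N^{-1/2}$. Call a pair of users $\{j,l\}$ \emph{special} if $f(\bw_j,\bw_l)>0$. Call the tuple $(\bw_1,\dots,\bw_L)$ \emph{regular} if
\begin{enumerate}
\item[(i)] there is at most one special pair, and
\item[(ii)] for no $\bw_0\in\cC$ does $\bw_0,\bw_1,\dots,\bw_L$ contain a circuit of size at least four.
\end{enumerate}
By Lemma~\ref{L-planes}, for each $\bw$ there are at most $6N^2$ codewords $\bw'$ with $f(\bw,\bw')>0$. So (i) fails with probability at most $L^4(6N^2/|\cC|)^2=M^{-2+o(1)}$. The probability that (ii) fails is at most $|\cC|$ times the probability that it fails for an independent uniform $\bw_0$. By Proposition~\ref{P-circ} this is also at most $M^{-2+o(1)}$.

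A circuit of size three among the users would produce three special pairs. Hence a regular tuple without a collision is linearly independent. By (ii), any further codeword in its span $U$ forms a circuit with exactly two users, and these are a special pair. This leaves three kinds of regular tuples.

First, there may be no special pair. Then $U$ has dimension $L$ and contains exactly $L$ codewords, and the optimal decoder succeeds by Remark~\ref{R-span}.

Second, the special pair may be a collision. Then every decoder fails.

Third, the special pair may span an ambiguous plane $\Pi$. Then $U=\Pi\oplus U'$, where $U'$ has the other $L-2$ codewords as a basis. The codewords in $U$ are these $L-2$ and those in $\Pi$. The tuples with span $U$ are therefore exactly the orderings of these $L-2$ codewords together with two distinct codewords from $\Pi$, and all of them are regular of this third kind. Given $U$, the pair from $\Pi$ is uniformly distributed. The component of $\bs$ in $U'$ is independent of this pair and of the component in $\Pi$. Thus the conditional error probability of the optimal decoder is $\varepsilon(\Pi)$.

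It follows that regular tuples contribute exactly
\[
 \E\Big[\mathbf 1_{\rm regular}\sum_{j<l}f(\bw_j,\bw_l)\Big]
\]
to $\Pe(\cC,L)$. The other tuples contribute at most $M^{-2+o(1)}$, and removing the indicator changes the expectation by at most $L^2M^{-2+o(1)}$. Both assertions now follow from~\eqref{e-two}.
\end{proof}

The proof also gives an analogue of Odlyzko's theorem, which we state in the language of quantum computation.

\begin{cor}\label{C-odl}
Draw $L$ stabilizer states on $m$ qubits independently and uniformly, where $2\le L\le N-C_0m^2$. They are linearly dependent with probability $(1+o(1))\binom L2/M$. Their span contains a further stabilizer state with probability
\[
 \Big(\frac{16}3+o(1)\Big)\binom L2\frac{N^2}M.
\]
If neither event occurs, almost every vector in their span has stabilizer rank exactly $L$ and a unique shortest stabilizer decomposition.
\end{cor}
\begin{proof}
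On regular tuples, the first event means that a pair collides, and the second that a pair spans an ambiguous plane. For a given pair these have probabilities $1/M$ and $(5(N-1)+D_N)/M$. The last assertion follows from Remark~\ref{R-span}.
\end{proof}

For BCs and BSSCs, the range of $L$ in Theorem~\ref{T-pairs} is optimal up to an additive $O(\log^2N)$.

\begin{prop}\label{P-conv}
If $\cC$ is $\BC$ or $\BSSC$ and $L\ge N+m^2$, then $\Pe(\cC,L)=1-o(1)$.
\end{prop}
\begin{proof}
The receiver can simulate additional users, so $\Pe(\cC,L)$ is nondecreasing in $L$. We may thus take $L=N+m^2\le2N$. Draw codewords until they span $\C^N$. By Lemma~\ref{L-mom}(b), the expected number of draws that fail to raise the rank is at most $\sum_{j=1}^N1/j\le m+1$. Hence $\bW=[\bw_1\cdots\bw_L]$ has rank $N$ with probability $1-O(1/m)$.

Each column is $2^{-r/2}$ times a vector over $\Z[i]$, with $r\le m$. If $\bW$ has rank $N$, the Cauchy--Binet formula therefore gives $\det(\bW\bW^\dagger)\ge N^{-N}$. Also $\|\bW\|^2\le L$. So the conditional density of $\bs$ is at most $(N/\pi)^Ne^{-\|\bs\|^2/L}$, a function with integral $(NL)^N$. For each $\bs$, a decoder is correct for at most $L!$ tuples. The probability that $\bW$ has rank $N$ and the decoder succeeds is thus at most
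\[
 L!\,(NL)^N/|\cC|^L\le(4N^3/|\cC|)^L=o(1).\qedhere
\]
\end{proof}

\section{Expurgated BSSC Codebooks}\label{S-exp}

By Theorem~\ref{T-pairs}, lowering the floor amounts to removing ambiguous planes while keeping many codewords. The triangular planes outnumber the octahedral ones by a factor of order $N$, so they are the ones to remove first. Since $\beta^{-2}<6$, the theorem applies to every subcodebook at least as large as $\BC$ when
\begin{equation}\label{e-range}
 2\le L\le N-6C_0m^2.
\end{equation}

\subsection{Even Codebooks}
Call a set of BSSCs \emph{even} if it meets every triangular plane in zero or two codewords, and every octahedral plane in the union of zero or two of its orthogonal pairs. Clifford images and symmetric differences of even sets are even. In a nonempty even set $\cC$, the ambiguous planes through a codeword are exactly its $N-1$ octahedral planes, and each contains three other codewords. So~\eqref{e-two} gives
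\begin{equation}\label{e-twoeven}
 \Pe(\cC,2)=\frac{1+3\varepsilon_4(N-1)}{|\cC|}.
\end{equation}
Among even codebooks, a larger one is thus more reliable.

\begin{lem}\label{L-even}
The codebook $\BC$ is even.
\end{lem}
\begin{proof}
Let $\bw_1+\bw_2+\bw_3=\bo$ in a triangular plane, with $\bw_1$ a BC. The supports of $\bw_2$ and $\bw_3$ cover $\F_2^m$. If neither were full, they would be complementary affine hyperplanes, contradicting $|\bw_2^\dagger\bw_3|=1/2$. So at least two of the vectors are BCs. If all three were, their entries would have equal moduli, which forces $\bw_2(\bx)/\bw_1(\bx)=e^{\pm2\pi i/3}$ for all $\bx$. These ratios differ from each other by fourth roots of unity. They would therefore be constant, which is impossible for distinct codewords.

For $\bv\ne\bo$ let $\bd_\bv$ be the vector equal to $1$ on the hyperplane $\bv^\perp$ and to $i$ off it. Up to scaling, this is the BC with $\bS=\bv\bv\T$ and $\bb=\bo$. For a BC $\bw$, the four coordinate-wise products
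\begin{equation}\label{e-square}
 \bw,\quad\bd_\bv\bw,\quad\bd_\bv^2\bw,\quad\bd_\bv^3\bw
\end{equation}
are BCs and form two orthogonal pairs in one plane. This plane is octahedral. Its other two BSSCs are the restrictions of $\bw$ to $\bv^\perp$ and to its complement, which are not BCs. Different $\bv$ give different planes, so this accounts for all $N-1$ octahedral planes through $\bw$.
\end{proof}

Combining Theorem~\ref{T-pairs} with~\eqref{e-twoBSSC} and~\eqref{e-twoeven}, we obtain the floors of the two codebooks of~\cite{PTC21}.

\begin{cor}\label{C-floors}
For $L$ as in~\eqref{e-range},
\[
 \Pe(\BC,L)\sim3\varepsilon_4\binom L2\frac N{|\BC|},\qquad
 \Pe(\BSSC,L)\sim\frac{16}3\varepsilon_3\binom L2\frac{N^2}M.
\]
The ratio of the second to the first is asymptotic to $\frac{16\beta\varepsilon_3}{9\varepsilon_4}N$, which exceeds $0.3N$.
\end{cor}

\begin{rem}
There is no conflict with the simulations in~\cite{PTC21,PTC20}, which measure the performance of one greedy algorithm. Corollary~\ref{C-floors} shows that the advantage observed there does not carry over to optimal noiseless decoding. Note also that the dominant errors of BSSCs come from pairs with $|\bw^\dagger\bw'|=1/2$. These are not nearest neighbors, so the minimum distance gives no warning of them.
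\end{rem}

We now enlarge $\BC$ while keeping it even. Taking symmetric differences is a familiar device for geometries with three points on each line, where it is applied to complements of hyperplanes~\cite{Ron87}.

\begin{theo}\label{T-even}
Let $L$ be as in~\eqref{e-range}.
\begin{enumerate}
\item[(a)] Let $\cC_H$ consist of the BCs with singular $\bS$ and their Walsh--Hadamard transforms. Then
\[
 \frac{|\cC_H|}{|\BC|}\to2(1-\beta)\approx1.161,\qquad
 \frac{\Pe(\cC_H,L)}{\Pe(\BC,L)}\to\frac1{2(1-\beta)}\approx0.861.
\]
\item[(b)] There is an even codebook $\cC$ of density at least $1/2$. It satisfies
\[
 \Pe(\cC,L)\le(2\beta+o(1))\,\Pe(\BC,L),\qquad 2\beta\approx0.839.
\]
\end{enumerate}
\end{theo}
\begin{proof}
By Theorem~\ref{T-pairs} and~\eqref{e-twoeven}, an even codebook $\cC$ with $|\cC|\ge|\BC|$ satisfies $\Pe(\cC,L)/\Pe(\BC,L)\sim|\BC|/|\cC|$. It remains to find even codebooks of the stated sizes.

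(a) By (F4), the transform of a BC is again a BC iff $\bS$ is invertible. Since $\bH_N$ is an involution, $\cC_H$ is the symmetric difference of $\BC$ and $\bH_N\BC$, and so it is even. It has twice as many elements as there are BCs with singular $\bS$. The fraction of invertible matrices among binary symmetric $m\times m$ matrices is $\prod(1-2^{-j})$, taken over odd $j\le m$~\cite{Mac69}. This tends to $\beta$, by Euler's identity $\prod_{j\text{ odd}}(1-x^j)=\prod_{r\ge1}(1+x^r)^{-1}$.

(b) The even sets form a vector space over $\F_2$. Membership of a fixed BSSC is a linear functional on this space. It is nonzero, because every BSSC lies in a Clifford image of $\BC$. A uniformly random even set therefore has expected size $M/2$.
\end{proof}

\begin{exa}
For $m=3$ there are $512$ BCs and $1080$ BSSCs. Of the $64$ symmetric matrices, $36$ are singular, so $|\cC_H|=2\cdot8\cdot36=576$. By~\eqref{e-twoeven}, the two-user floor of $\cC_H$ is exactly $8/9$ of that of $\BC$.
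\end{exa}

\subsection{The Threshold at One Half}
Above density $1/2$, ambiguous triangular planes appear in large numbers, however the codewords are chosen.

\begin{lem}\label{L-sat}
Every subcodebook $\cC$ of density $\delta$ satisfies, for $m\ge2$,
\[
 \Pe(\cC,2)\ge\frac{\varepsilon_3D_N}{|\cC|}\Big(2\delta-1-\frac2{N-1}\Big).
\]
\end{lem}
\begin{proof}
Call two BSSCs \emph{neighbors} if their inner product has modulus $1/\sqrt2$. The neighbors of $\be_\bo$ are the $4(N-1)$ vectors $(\be_\bo+i^k\be_\ba)/\sqrt2$ with $\ba\ne\bo$. Choose a uniform BSSC $\bz$, and then two independent uniform neighbors $\bw,\bw'$ of $\bz$. Each of these is a uniform BSSC, so
\[
 \Pr[\bw,\bw'\in\cC]=\E_\bz\big(\Pr[\bw\in\cC\mid\bz]\big)^2\ge\delta^2.
\]
For $\bz=\be_\bo$ we have $|\bw^\dagger\bw'|=1/2$ iff the two neighbors use different vectors $\ba$. By (F1), given any $\bz$ and $\bw$, this fails with probability $1/(N-1)$. Hence
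\[
 \Pr\big[\bw,\bw'\in\cC\ \big|\ |\bw^\dagger\bw'|=1/2\big]\ge\delta^2-\frac\delta{N-1}.
\]
The vector $\be_\bo$ and a vector of the form~\eqref{e-rank2} have exactly three common neighbors, one for each nonzero $\ba$ in the support. By (F1), the same holds for every pair with $|\bw^\dagger\bw'|=1/2$. So the conditional distribution above is uniform over all such ordered pairs.

Now list the three BSSCs of a uniform triangular plane in uniformly random order. Then
\begin{align*}
 \Pr[\bw_1,\bw_2,\bw_3\in\cC]&\ge\Pr[\bw_1,\bw_2\in\cC]+\Pr[\bw_1,\bw_3\in\cC]-\Pr[\bw_1\in\cC]\\
 &\ge\delta\Big(2\delta-1-\frac2{N-1}\Big).
\end{align*}
There are $MD_N$ such ordered triples, each determined by its first two members. Each one contained in $\cC$ contributes $\varepsilon_3/|\cC|^2$ to~\eqref{e-two}. Since $\delta M=|\cC|$, the claim follows.
\end{proof}

This answers the question posed in the introduction.

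\begin{theo}\label{T-half}
Let $L$ be as in~\eqref{e-range}. The largest density of a subcodebook $\cC$ with $\Pe(\cC,L)\le\Pe(\BC,L)$ is $\frac12+O(1/N)$. Moreover, for fixed $\gamma>0$, every subcodebook of density at least $\frac12+\gamma$ satisfies
\[
 \Pe(\cC,L)=\Omega(\gamma N)\cdot\Pe(\BC,L).
\]
\end{theo}
\begin{proof}
By Theorem~\ref{T-even}(b), the largest density is at least $1/2$ for large $m$. Let $\cC$ have density $\delta>1/2+1/(N-1)$. Theorem~\ref{T-pairs}, Lemma~\ref{L-sat} and~\eqref{e-twoeven}, together with $|\BC|/|\cC|\ge\beta$, give
\[
 \frac{\Pe(\cC,L)}{\Pe(\BC,L)}\ge(1-o(1))\,\frac{16\beta\varepsilon_3}{9\varepsilon_4}\,N\Big(2\delta-1-\frac2{N-1}\Big).
\]
Both assertions follow.
\end{proof}

\subsection{Codebooks Without Ambiguous Planes}
If the aim is a low floor rather than a large codebook, the octahedral planes can be removed as well. Any three of the vectors~\eqref{e-square} form a three-term progression in the group of BCs. We avoid these using a progression-free set in $\Z_4^n$ of the kind found in~\cite{EP20}. The price is at most $0.32m$ of the roughly $m^2/2$ bits carried by a codeword.

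\begin{prop}\label{P-cap}
For large $m$ there is a codebook $\cC\subset\BC$ of density at least $N^{-0.32}$ with no ambiguous plane. For $2\le L\le N-N^{2/3}$ its floor is asymptotic to the collision probability:
\[
 \Pe(\cC,L)\sim\binom L2\frac1{|\cC|}=O(N^{-0.68})\cdot\Pe(\BC,L).
\]
\end{prop}
\begin{proof}
Put $n=3\lceil(m+1)/4\rceil$. Let $A\subset\Z_4^n$ consist of the words over $\{0,1,2\}$ with exactly $n/3$ ones, so that $|A|\ge3^n/(n+1)$. Suppose that $\ba,\ba+\by,\ba+2\by\in A$. Where $\ba$ equals $1$, the word $\by$ must vanish. Where $\by$ is odd, $\ba+\by$ must equal $1$. Counting ones shows that $\by$ has no odd entry. Thus each $\ba$ allows at most $2^{2n/3}$ words $\by$.

Choose a uniformly random homomorphism $\varphi$ from the group of BCs to $\Z_4^n$, and an independent uniform $\bz\in\Z_4^n$. Put $\cC'=\{\bw\in\BC\mid\varphi(\bw)+\bz\in A\}$. Its expected size is $\mu=|\BC|\,|A|\,4^{-n}$. The group has exponent four and $\bd_\bv$ has order four, so $\varphi(\bd_\bv)$ is uniform. The expected number of pairs $(\bw,\bv)$ with $\bw,\bd_\bv\bw,\bd_\bv^2\bw\in\cC'$ is therefore at most $\mu N2^{-4n/3}\le\mu/2$.

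Delete one codeword for each such pair. For some outcome, at least $\mu/2$ codewords remain. By the proof of Lemma~\ref{L-even}, they have no ambiguous plane. Their density is at least $\beta(3/4)^n/(2n+2)$, which exceeds $N^{-0.32}$ for large $m$ because $\frac34\log_2\frac43<0.312$. Finally, $C_0(m/\delta)^2\le N^{2/3}$ for large $m$, so Theorem~\ref{T-pairs} applies with $\Pe(\cC,2)=1/|\cC|$.
\end{proof}

\section{Conclusions and Future Research}\label{S-concl}

On the noiseless fading channel, BCs and BSSCs both support $N\pm O(\log^2N)$ users. Below that window the error floor of any dense subcodebook is determined by its dependent triples. The full BSSC codebook has a floor of order $N$ times that of BCs. Half of it, and asymptotically no more, can be used with a floor below that of BCs.

Several questions remain open. We expect that for BCs and BSSCs the asymptotics of Corollary~\ref{C-floors} persist up to $L=N-1$, but we have not proved this. The counting argument needs on the order of $\log M$ spare dimensions, and closing the window seems to require the arithmetic of the codewords.

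The least floor over all subcodebooks is also unknown. For two users it lies between $1/M$ and $N^{0.32}/M$, by~\eqref{e-two} and Proposition~\ref{P-cap}.

Finally, our results concern the optimal decoder and say nothing about its complexity. The codebook $\cC_H$ consists of BCs in two bases, so BC reconstruction algorithms can be applied to $\bs$ and to $\bH_N\bs$. It would be interesting to know whether its advantage survives with such decoders at practical signal-to-noise ratios.

\end{document}
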